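# Worst Case Analysis of Tie-Breaking in the Greedy Covering Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobson showed that no tie-breaking rule gives the greedy heuristic a ratio below H(k) − ½ on unit cost set covering problems with at most k ones per column. We show that this bound is exact when the rule has unlimited time, for every k ≥ 2 and for all unit cost covering programs with non-negative integral data and column sums at most k. For polynomial-time rules the bound can be raised. Unless P = NP, for all large k no such rule guarantees H(k) − ½ + k^{−C}, where C is an absolute constant.

We also show that the cheapest greedy cover is NP-hard to approximate. With general costs the threshold is exactly H(k), for every k ≥ 2. With unit costs it is at least H(k) − ½ − o(1) as k → ∞.

---

## 1. Introduction

We study the covering program

$$\begin{aligned}&\text{minimize } cx\\ &\quad Ax\ge b\\ &\quad 0\le x\le u,\quad x \text{ integer.}\end{aligned}\tag{P}$$

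The data are non-negative, A, b and u are integral, the program is feasible, and every column sum of A is at most k. Write OPT for the optimal value, and put

$$H(k)=\sum_{i=1}^k\frac1i,\qquad \rho_k=H(k)-\tfrac12 .$$

The greedy heuristic costs at most H(k)·OPT. This is due to Johnson [12], Lovász [14] and Chvátal [3] for set covering, and to Dobson [5] for (P). With unit costs, Dobson [5, Theorem 5.3] also proved that no way of breaking ties guarantees less than ρ_k. We ask how far this lower bound can be improved.

The answer depends on the time allowed to the rule. With unlimited time, ρ_k is attained (Theorem 2.1). In polynomial time it is not attained for any large k, unless P = NP (Theorem 5.1). The second statement is our main result. It holds even for rules that inspect the whole instance. The margin we prove is small, k^{−C}, and we do not determine the best polynomial-time ratio. That ratio is at most H(k) − 1/6, since the matching step of Goldschmidt, Hochbaum and Yu [9] is a tie-breaking rule.

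Theorem 5.1 cannot follow from the hardness of set covering itself, such as Trevisan's bound ln k − O(ln ln k) [16]. Algorithms whose output need not be a greedy cover do reach ρ_k in polynomial time (Duh and Fürer [6]), and even H(k) − 0.6402 + O(1/k) (Fürer and Yu [8]).

Tie-breaking has been studied for other greedy heuristics. Hardness results for the best greedy solution are known for independent sets [2], vertex covers [11] and weighted matchings [4]. Closest in spirit is the work of Krysta, Mari and Zhi [13] on independent sets. They prove nearly tight hardness of approximating the best greedy solution. They also ask to what extent efficient rules can match the worst case ratio of unrestricted ones, and show that they can in graphs of maximum degree three. Theorem 5.1 answers the corresponding question for set covering in the negative.

§2 analyzes the best unrestricted rule. §3 and §4 prove that the cheapest greedy cover is hard to approximate, with general costs and unit costs respectively. §5 proves the main result, using two lemmas from §4.

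## 2. The Best Rule and Its Error Analysis

We use the following form of the heuristic.

> **Greedy**
> x ← 0
> **while** some constraint is violated **do**
>   d_i ← max(0, b_i − (Ax)_i) for all i
>   w_j ← Σ_i min(a_ij, d_i) for all j with x_j < u_j
>   choose such a j with w_j > 0 that minimizes c_j / w_j
>   x_j ← x_j + 1

We call w_j the *length* of column j and c_j/w_j its *price*. A *run* is any execution of Greedy, and a *rule* is any procedure that selects a run for each instance. For set covering we identify rows with *elements* and columns with sets.

**Theorem 2.1.** *Let k ≥ 2 and c = (1,…,1). Some run costs at most ρ_k·OPT, and this bound is tight.*

Tightness is Dobson's result. We recast his example in the form used later. Let

$$\Lambda=\{1,3,4,\dots,k\},\qquad\text{so that}\qquad \rho_k=\sum_{\ell\in\Lambda}\frac1\ell,\qquad |\Lambda\cap[1,\ell]|=\ell-1\quad(2\le \ell\le k).\tag{2.1}$$

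Take disjoint sets Π_ℓ, ℓ ∈ Λ, each with N = k! elements. The columns are the ℓ-subsets of each Π_ℓ, together with N disjoint transversals of the Π_ℓ. Once the sets Π_i with i > ℓ ≥ 2 are covered, a transversal has length at most ℓ − 1. Hence every run covers Π_ℓ with N/ℓ columns and costs ρ_k N, while OPT ≤ N.

**Proof of the upper bound.** Fix an optimal solution x\*. Among tied columns, prefer one with x_j < x\*_j.

Regard the t-th increment of x_j as taking the t-th *copy* of column j, and call this copy *optimal* if t ≤ x\*_j. For a set S of copies let

$$f(S)=\sum_i\min\Big(b_i,\sum_{j\in S}a_{ij}\Big).$$

This function is monotone and submodular, and lengths are its marginal values (compare [17]). List the optimal copies as o_1,…,o_OPT, beginning with those the run takes, in the order taken. For the set S of copies taken so far, put

$$r_t=f(S\cup\{o_1,\dots,o_t\})-f(S\cup\{o_1,\dots,o_{t-1}\}).$$

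The r_t are non-negative integers that never increase during the run, and their sum is Σ_i b_i − f(S). If o_t ∈ S then r_t = 0. Otherwise r_t is at most the length of the column of o_t.

Suppose a non-optimal copy of length g is taken. By the rule, every r_t is then at most g − 1. The step lowers Σ r_t by g, and we charge 1/g for each unit of decrease. A unit that takes r_t from s to s − 1 has s ≤ g − 1 ≤ k − 1, so its charge is at most 1/(s+1).

If o_t is never taken, the index t is therefore charged at most H(k) − 1.

If o_t is taken, then o_1,…,o_{t−1} are already in S. At that moment r_t equals the length of the column, which is at least 1. So the unit s = 1 is never charged. Including the cost of o_t itself, the index t accounts for at most

$$1+\sum_{s=2}^{k-1}\frac1{s+1}=\rho_k .\qquad\blacksquare$$

This rule uses an optimal solution. The rest of the paper concerns rules that run in polynomial time for fixed k.

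## 3. The Analysis with General Costs

With general costs, the usual tight example for H(k) has no ties. One might still hope to find a good run whenever one exists.

**Theorem 3.1.** *Fix k ≥ 2 and ε > 0. For weighted set covering with at most k ones per column, it is NP-hard to approximate the cost of the cheapest run within H(k) − ε. Unless P = NP, no polynomial-time rule guarantees (H(k) − ε)·OPT even on instances where some run costs at most (1+ε)·OPT.*

Every rule achieves H(k), so the threshold is exact. The theorem includes k = 2, where an optimal cover can be found in polynomial time.

**Proof.** We reduce from satisfiability of a 3-CNF formula φ. The first part of the instance ties the fate of one element z to φ, as in the GreedyVertex problem of [4]. The second part is a chain of copies of the usual tight example, controlled by z.

*First part.* Let t ≥ 1 bound the number of occurrences of each literal. For each variable take three groups of t elements: positive, negative and neutral. Give each occurrence of a literal its own element in the group of its sign. Add one element for each clause, and two elements w and z. The columns are as follows.

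| Columns | Cost |
|---|---|
| pairs from two different groups of the same variable | 20 |
| {clause, occurrence in that clause} | 22 |
| {clause, w} | 24 |
| {w, z} | 26 |
| singletons other than {z} | 15 |

A half-covered pair has price at least 20, and all prices in the second part will exceed 15. So a run first takes maximal matchings from the four kinds of pairs, in order. It then takes singletons for all remaining elements of this part except z.

After the first matching, the uncovered elements of each variable lie in a single group. The pair {w, z} is taken exactly when the second matching covers every clause, and in that case φ is satisfiable. Conversely, given a satisfying assignment, match each neutral group with the false group and each clause with a true occurrence. Thus some run covers z at this stage if and only if φ is satisfiable.

*Second part.* Fix a rational θ with max(3/5, 1 − 1/k) < θ < 1. Put λ_i = 26kⁱ and y_{0,1} = z. Block i, for i = 1,…,T, has elements y_{i,1},…,y_{i,k} and these columns:

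- the whole block O_i, of cost λ_i;
- the link {y_{i−1,1}, y_{i,k}}, of cost 2θλ_{i−1};
- the singletons {y_{i,s}}, of cost θλ_i/s, for 2 ≤ s ≤ k − 1.

Suppose blocks i,…,T are untouched and all earlier elements are covered, except possibly y_{i−1,1}. Then O_i has price λ_{i−1}. The singletons of block i have higher prices. So do the columns of later blocks, whose prices are at least θλ_i.

If y_{i−1,1} is covered, the link has price 2θλ_{i−1} > λ_{i−1}. The run takes O_i, which covers y_{i,1}.

If y_{i−1,1} is uncovered, the link has price θλ_{i−1}, and the only other column containing y_{i−1,1} has price λ_{i−1}. The run takes the link. It then takes the singletons s = k−1,…,2 in turn, since θλ_i/s < λ_i/s. This costs θλ_{i−1} + θ(H(k) − 1)λ_i and leaves y_{i,1} uncovered. After the last block, O_T must be taken.

Let S = λ_1 + ⋯ + λ_T, and let M be the total cost of all columns in the first part. If φ is satisfiable, some run costs at most S + M. Otherwise every run costs at least θH(k)S.

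No column contains two of y_{1,1},…,y_{T,1}, and a column containing y_{i,1} costs at least λ_i. Hence S ≤ OPT ≤ S + M. Now take θ close to 1, and T = O(log M) large enough to make M/S small. ∎

## 4. Case of Unit Costs

The chain of §3 needs many different prices, and with unit costs there are only k. We therefore start from a problem that already has a gap.

**Theorem 4.1.** *There is a constant κ > 0 such that, for every sufficiently large fixed k, the following cases are NP-hard to distinguish for unit cost set covering with kn rows and at most k ones per column:*

*(i) some run costs n, and so is optimal;*

*(ii) every run costs more than (ρ_k − k^{−κ})n.*

Together with [8], this shows that for large k the cheapest greedy cover is strictly harder to approximate than the cheapest cover, unless P = NP.

We use one external result. A *label cover* instance consists of a bipartite graph, a label set Σ, and for each edge a non-empty set of allowed label pairs. A labeling of the vertices *satisfies* an edge if it gives the two ends an allowed pair.

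**Fact** (the PCP theorem [1] and parallel repetition [15], in the regular form used in [7]). *There is a constant C₀ such that for each fixed 0 < δ ≤ ½, a 3-CNF formula φ can be mapped in polynomial time to a label cover instance with the following properties. The graph is regular on each side. The two degrees and |Σ| depend only on δ and lie between 2 and δ^{−C₀}. If φ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction δ of the edges.*

Taking disjoint copies preserves these properties, so the number of edges may be multiplied by any polynomially bounded factor.

The next lemma is a weak form of the set packing hardness of Hazan, Safra and Schwartz [10], and uses their idea of making conflicting labels intersect. We prove it because we need an exact partition in the satisfiable case.

**Lemma 4.2.** *There is a constant C₁ ≥ 1 such that for each 0 < γ ≤ ½ there is an integer p, with 1/γ ≤ p ≤ γ^{−C₁}, for which the following holds. A formula φ can be mapped in polynomial time to a family 𝓔 of p-subsets of a set K of size pn. If φ is satisfiable, n members of 𝓔 partition K. Otherwise at most γn members are pairwise disjoint.*

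**Proof.** Apply the Fact with δ = γ, and let n be the number of edges. For a vertex v with edge set E_v, let K_v = Σ × E_v × E_v. Let K be the disjoint union of the K_v. For a ∈ Σ and e ∈ E_v put

$$K(v,a,e)=\{(a,f,e):f\in E_v\}\ \cup\ \{(a',e,f):a'\ne a,\ f\in E_v\}.$$

For fixed a, these sets partition K_v into parts of size |Σ| deg v. For a ≠ a′, the sets K(v,a,e) and K(v,a′,e′) share the point (a′,e,e′).

For each edge e = vv′ and each allowed pair (a,a′), put K(v,a,e) ∪ K(v′,a′,e) into 𝓔. All these sets have the same size p, and |K| = pn. A labeling that satisfies every edge gives a partition of K. Pairwise disjoint members use at most one label at each vertex, so they belong to distinct edges satisfied by a single labeling.

Finally, replace each point by ⌈1/γ⌉ copies to ensure p ≥ 1/γ. ∎

With unit costs, a run proceeds through *levels* ℓ = k, k−1, …, 1. Call an ℓ-subset of a column an *ℓ-piece*. At level ℓ the run covers a maximal family of disjoint ℓ-pieces consisting of uncovered elements.

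Our instances contain disjoint sets Π_ℓ, called *pools*, such that every ℓ-subset of Π_ℓ is a column. Fewer than ℓ elements of Π_ℓ survive level ℓ. In a *swept run*, these survivors are declared covered at the end of level ℓ. An element covered or swept at level ℓ has *price* 1/ℓ. The total price of a swept run exceeds its number of pieces by at most k.

**Lemma 4.3.** *There is a number R(k), depending only on k, such that for every run of cost z some swept run has total price at most z + R(k).*

**Proof.** We build the swept run level by level. Let U and U′ be the uncovered sets of the run and the swept run at the start of level ℓ, and suppose they differ in t elements.

From the pieces that the run takes at this level, drop those not contained in U′. There are at most t of them. Extend the rest to a maximal family in U′. Each added piece meets U′ ∖ U or a dropped piece, since the original family was maximal in U. So at most (k+1)t pieces are added.

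After sweeping, the uncovered sets differ in at most (k+1)²t + k elements. Initially t = 0, and there are k levels. ∎

**Proof of Theorem 4.1.** Apply Lemma 4.2 with γ = k^{−1/(2C₁)}, so that 2 ≤ p ≤ √k. Put r = k − p. Let Π_k = K, and let each of the r pools Π_1, Π_3, Π_4, …, Π_{r+1} consist of n new elements. Besides the pool columns, include every union of a member of 𝓔 with a transversal of these r pools.

If φ is satisfiable, n of these unions partition the kn elements, and a run can take them all at level k.

Otherwise a swept run takes at most γn unions at level k, after which K is covered. By (2.1), only columns of Π_ℓ can be taken at a level ℓ with 2 ≤ ℓ < k. The total price is therefore at least

$$(1-\gamma)\,n\,\rho_{r+1}\ \ge\ n\Big(\rho_k-\gamma\rho_k-\frac{p}{k-p}\Big).$$

Take κ = 1/(4C₁), make n large compared with R(k), and apply Lemma 4.3. ∎

## 5. A Negative Result for Polynomial-Time Rules

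**Theorem 5.1.** *There are constants C and k₀ such that the following holds for every fixed k ≥ k₀. Given an integer N and a unit cost set covering problem with at most k ones per column, it is NP-hard to distinguish the cases*

*(i) OPT ≤ N;*

*(ii) every run costs more than (ρ_k + k^{−C})N.*

*Hence, unless P = NP, no polynomial-time rule guarantees the ratio ρ_k + k^{−C}.*

We first explain the idea. In Dobson's example, each optimal column has k − 1 elements and is charged ρ_k. A k-th element would add about 1/k to the charge, but the column would then take part in the ties at level k. Lemma 4.2 limits how many such columns a rule can take. This is not enough, because each column taken removes expensive elements and saves about ln k. That loss is why Theorem 4.1 stops short of ρ_k.

We repair the loss by moving the expensive levels to other elements after the rule has chosen. The heuristic itself is made to compute where they go. Every column added to the optimal cover for this purpose is again charged ρ_k, apart from a small total loss.

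### Parameters

Put

$$\Delta=\lceil\ln^4k\rceil,\qquad \gamma=\frac1{4\Delta},\qquad \eta=k^{-2}.$$

Given φ, obtain (K, 𝓔) and p from Lemma 4.2. Separately, obtain a label cover instance from the Fact with δ = η³. By taking disjoint copies, we may assume that this instance has n = |K|/p edges and that n > 4kR(k). From now on, vertices, edges and labels refer to this instance.

A *choice* σ is an edge together with one of its allowed pairs, and σ(v) is the label it gives to the end v. The *code* of σ is the bit 0 followed by the binary names of its two labels. Its length B satisfies 3 ≤ B = O(log k). Put

$$q=p+B,\qquad r=k-q,\qquad \alpha=k-\Delta,\qquad \beta=\alpha+1 .$$

Then q = (log k)^{O(1)}. Since p ≥ 4Δ, we have r + 1 < α − 1. The r levels 1, 3, 4, …, r+1 are called *low*. All implied constants below are absolute.

### Moving the expensive levels

A *bundle* X has one element X[i] for each low level i, and X[i] belongs to the pool Π_i. A bundle has three possible *states*. In state α or β, all its elements are assigned that level. In state L, each X[i] is assigned level i.

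A *fork* consists of seven bundles: a *stem* S, two *tips* T and T′, and four private *inner* bundles P, P′, Q, Q′. The stem and tips are its *ports*. For each low level i, the fork has four *stubs*, formed by the i-th elements of the following bundles:

$$\text{stem stubs: }\{S,P,P'\},\ \{Q,Q'\};\qquad\text{tip stubs: }\{T,P,Q\},\ \{T',P',Q'\}.$$

We use three patterns of states.

| | S | T | T′ | P | P′ | Q | Q′ |
|---|---|---|---|---|---|---|---|
| idle | L | L | L | α | β | β | α |
| through T | α | α | L | L | β | β | α |
| through T′ | α | L | α | β | L | α | β |

In every pattern, each stub of size three shows the states L, α, β, and each stub of size two shows α, β.

By identifying tips with stems of further forks, we obtain binary *trees* with one root bundle and any number ≥ 2 of leaf bundles. The stem stubs of a tree partition its elements outside the leaves. Its tip stubs partition its elements outside the root.

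Create the following bundles, where v is a vertex, e is an edge at v, 1 ≤ h ≤ deg v, and a ∈ Σ:

$$X_\sigma\ \text{ for each choice }\sigma,\qquad Y(e,v,h,a),\qquad Z(v,h).$$

Join them by trees that share only the roots and leaves indicated:

- For each choice σ on an edge e, the tree 𝒯_σ has root X_σ. Its leaves are the Y(e,v,h,σ(v)), for both ends v and all h.
- For each (v,h,a), the tree 𝒯(v,h,a) has root Z(v,h). Its leaves are the Y(e,v,h,a), for all edges e at v.

There are nk^{O(1)} bundles in all. The *idle assignment* gives every fork the idle pattern.

A *declaration* selects one choice on each edge. Fix an order of the edges. The *rank* of e at an end v is its position among the edges at v whose declared choices give v the same label as that of e does. Let v be the left end of e if the rank there is at most η deg v, and the right end otherwise. Let σ be the choice declared on e, let a = σ(v), and let h be the rank of e at v.

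The *route* of e runs from X_σ down 𝒯_σ to Y(e,v,h,a), and then up 𝒯(v,h,a) to Z(v,h). The triple (v,h,a) determines e, so each tree carries at most one route. Different routes can meet only in their final bundles.

The *routed assignment* is defined as follows. Ports on routes get state α, and all other ports get L. The inner bundles of a fork on a route follow the pattern for the tip used. All other inner bundles follow the idle pattern.

**Lemma 5.2.** *For every declaration:*

*(a) For each stub and each ℓ, the routed assignment puts no more elements of the stub at levels ≤ ℓ than the idle assignment does.*

*(b) If φ is unsatisfiable, the total price of the routed assignment is at least that of the idle assignment minus 3ηnρ_k. Here an element assigned level ℓ has price 1/ℓ.*

**Proof.** Each fork follows a row of the table, except that some ports may have α in place of L. Since α exceeds every low level, (a) follows.

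Apart from its final bundle, a route contains equally many ports and forks. Each port changes from L to α. In each fork, the inner states change from α, α, β, β to L, α, β, β, in some order. These changes cancel in the total price. So the loss is at most ρ_k times the number of bundles Z(v,h) at which a route ends.

There are at most 2ηn pairs (v,h) with h ≤ η deg v. Call a label *popular* at v if more than η deg v edges declare it there. If the route of e ends at a pair with h > η deg v, then both labels declared on e are popular.

A vertex has fewer than 1/η popular labels. Give each vertex a uniformly random popular label, if it has one. Each edge of the kind just described is then satisfied with probability at least η². So there are at most δn/η² = ηn such edges. ∎

### Making the heuristic compute the routes

The routed state of a bundle depends on the codes declared on k^{O(1)} nearby edges. It is found by equality tests, counting, comparisons and disjunctions. With counting done by a balanced tree of binary adders, this takes a circuit of fan-in two, size k^{O(1)} and depth O(log² k). Each declared bit enters k^{O(1)} of these circuits.

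For each bundle X other than the X_σ, and each ℓ ∈ {α, β}, we need ℓ − r output wires carrying the bit "X has state ℓ". Inserting binary trees of copying gates gives one circuit with nk^{O(1)} gates and depth O(log³ k). Each gate has at most two input wires and at most two output wires, and every wire has one source and one destination.

For large k the depth is at most Δ − 3. We can therefore give the gates levels in [β+1, k−2] that decrease strictly along wires.

We use the standard dual-rail encoding. A wire consists of two elements, *rail 0* and *rail 1*. Its source writes the bit ξ by covering rail 1 − ξ, and its destination covers the remaining rail ξ.

For each edge and each code position we also create two *code elements*, one for each bit value. Let D(σ) be the B code elements that spell the code of σ. Let D′(σ) be the other B code elements of the same edge.

We now define the *working columns*. Each belongs to a level, and its size equals that level.

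1. **Pool columns.** All ℓ-subsets of Π_ℓ, for ℓ ∈ Λ. We put K into Π_k.

2. **Long columns, level k.** The sets E ∪ D(σ) ∪ X_σ, for all E ∈ 𝓔 and all choices σ.

3. **Declaring columns, level k − 1.** Each edge has B wires into the circuit and a private *filler* of k − 1 − 2B elements. For each choice σ on the edge, there is a column consisting of the filler, D′(σ), and the B rails that write the code of σ.

4. **Gate columns.** A gate of level ℓ with s wires has a private filler of ℓ − s elements. For each pattern of input bits, there is a column consisting of the filler, the input rails left uncovered by that pattern, and the output rails that write the value of the gate.

5. **Erasers, levels α and β.** For each bundle X other than the X_σ and each ℓ ∈ {α, β}, there is a column consisting of X and rail 1 of each of its ℓ − r wires for "X has state ℓ". Rail 0 of each of these wires is put into Π_ℓ.

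6. **Root columns, level α.** Each edge e has a private set F_e ⊂ Π_{α−1} of p − Δ elements. For each choice σ on e, there is a column X_σ ∪ D(σ) ∪ F_e.

### Completing the instance

Give every element a *nominal level* as follows.

| Elements | Nominal level |
|---|---|
| K | k |
| bundles | as in the idle assignment |
| code elements | α |
| F_e | α − 1 |
| fillers | the level of their columns |
| the two rails of a wire | one gets the level of the source, the other that of the destination |

Let N be n plus the number of elements created so far. Then N ≤ nk^{O(1)}. Add *spare* elements of nominal level ℓ to each pool Π_ℓ, ℓ ∈ Λ, until the number of elements outside K with nominal level ℓ is

$$N\ \text{ if $\ell$ is low},\qquad N-n+nB\ \text{ if }\ell=\alpha,\qquad N-n\ \text{ otherwise.}\tag{5.1}$$

Call the code elements, the fillers, the elements of the sets F_e and the spare elements *free*. From now on, wires and the empty set also count as stubs. The elements of any stub have distinct nominal levels.

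A *short column* consists of a stub together with one free element of each nominal level in Λ that the stub lacks. It has k − 1 elements.

The instance consists of all working columns, all short columns and all singletons. For fixed k it can be built in polynomial time.

**Lemma 5.3.** *If φ is satisfiable, then OPT ≤ N.*

**Proof.** Take a labeling that satisfies every edge, and call its labels and its n choices *true*. Pair the true choices with n members of 𝓔 that partition K. This gives n disjoint long columns.

In 𝒯_σ, select the tip stubs if σ is true and the stem stubs otherwise. In 𝒯(v,h,a), select the stem stubs if a is the true label of v and the tip stubs otherwise.

Each Z(v,h) is then covered once. Each Y(e,v,h,a) is also covered once: from the true choice on e if a is true at v, and from 𝒯(v,h,a) if it is not. So the selected stubs partition the elements of all bundles except the true X_σ. Select all wires as well, and add empty stubs until there are N − n stubs.

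By (5.1), exactly N − n elements of each nominal level lie outside the n long columns. Those outside the selected stubs are free. At each level, their number equals the number of selected stubs lacking that level. The stubs can therefore be completed to N − n short columns that cover all remaining elements. ∎

**Lemma 5.4.** *Every swept run determines a declaration, and has the following properties.*

*(a) The long columns taken lie on distinct edges, and their choices are declared.*

*(b) Every bundle is covered according to the routed assignment, except that X_σ is covered at level k if a long column for σ is taken.*

*(c) Each wire has one rail covered at each of its two nominal levels.*

*(d) Code elements are covered at levels ≥ α. All other free elements, and K, are covered at their nominal levels.*

**Proof.** We use downward induction on ℓ to describe the run and to prove the following claim.

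> (∗) At a level ℓ ≥ 2, only working columns of level ℓ can have ℓ uncovered elements.

We first describe what happens at a level where (∗) holds. Every pool is exhausted at its own level.

*Level k.* All codes begin with 0, so two long columns on the same edge intersect. At most one is taken on each edge.

*Level k − 1.* The declaring column for σ is wholly uncovered exactly when no long column was taken for a different choice on the same edge. Declaring columns on the same edge share their filler. Those on different edges are disjoint from each other and from the pool. So exactly one is taken on each edge. This defines the declaration and proves (a).

*Levels k − 2 to β + 1.* Each gate of the current level has exactly one wholly uncovered column, the one that matches its inputs. These columns are disjoint from each other and from the pool, so all of them are taken. The circuit is therefore evaluated correctly.

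*Levels β and α.* An eraser is wholly uncovered exactly when its wires carry 1. If they carry 0, their remaining rails lie in the current pool. The root column for σ is wholly uncovered exactly when σ is declared and no long column for σ was taken. The wholly uncovered erasers and root columns of the current level are disjoint from each other and from the current pool, so all are taken. After level α, no rail or code element remains.

*Levels below α.* Only pool columns belong to these levels. Hence each remaining element is covered at the level of its pool.

It remains to prove (∗) at level ℓ, given this description of all higher levels. Singletons and working columns of lower levels are too small.

A short column has k − 1 elements, one of which is a spare element of Π_k. This settles ℓ = k and ℓ = k − 1. For smaller ℓ, apply Lemma 5.2(a) if its stub comes from a fork, and the description above if its stub is a wire. In each case the stub has no more uncovered elements than it has elements of nominal level ≤ ℓ. Free elements of nominal level above ℓ are covered. By (2.1), the column has at most ℓ − 1 uncovered elements.

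Now consider working columns of levels above ℓ. Because of the pools and (2.1), any bundle has at most ℓ − 1 uncovered elements.

- A pool column has nothing left.
- An eraser has only part or all of a bundle left.
- A declaring column or gate column has lost its filler. It has at most 2B < α elements left, and none after level α.
- A long column has at most k − p < α elements left. After level α, what is left lies in a bundle.
- A root column has at most α − B < α − 1 elements left at level α − 1. After that level, what is left lies in a bundle.

This proves (∗), and with it the lemma. ∎

We now complete the proof of Theorem 5.1. Lemma 5.3 gives case (i) when φ is satisfiable, so suppose that φ is unsatisfiable.

By (5.1) and |K| = pn, the total price of all elements at their nominal levels is

$$(N-n)\rho_k+n\Big(\rho_{r+1}+\frac B\alpha+\frac pk\Big).$$

The difference ρ_k − ρ_{r+1} is a sum of q − 1 terms, each at most 1/(k − q + 2). So the nominal total is at least

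$$N\rho_k+n\Big(\frac qk-\frac{q-1}{k-q+2}\Big)\ =\ N\rho_k+\frac nk-O\Big(\frac{nq^2}{k^2}\Big).$$

By Lemma 5.4, a swept run can fall below the nominal total in only three ways.

1. Passing from the idle to the routed assignment loses at most 3ηnρ_k = O(n log k / k²), by Lemma 5.2(b).

2. The 2Bn code elements may be covered early. Each loses at most 1/α − 1/k = Δ/(αk), for a total of O(nBΔ/k²).

3. Each long column taken moves one bundle from level α to level k. This loses rΔ/(αk) ≤ Δ/k. By Lemma 4.2 at most γn long columns are taken, so the total is at most n/(4k).

Since q, B and Δ are polylogarithmic in k, for large k every swept run has total price at least Nρ_k + n/(2k). By Lemma 4.3 and the choice n > 4kR(k), every run costs more than

$$N\rho_k+\frac n{4k}.$$

As N ≤ nk^{O(1)}, this is at least (ρ_k + k^{−C})N for an absolute constant C. This is case (ii).

A polynomial-time rule with ratio ρ_k + k^{−C} would produce a run of cost at most (ρ_k + k^{−C})N exactly when φ is satisfiable, and so would decide satisfiability. ∎

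## References

[1] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof Verification and the Hardness of Approximation Problems. *J. ACM*, **45**, pp. 501–555.

[2] Bodlaender, H. L., Thilikos, D. M. and Yamazaki, K. (1997). It Is Hard to Know When Greedy Is Good for Finding Independent Sets. *Inform. Process. Lett.*, **61**, pp. 101–106.

[3] Chvátal, V. (1979). A Greedy Heuristic for the Set-Covering Problem. *Math. Oper. Res.*, **4**, pp. 233–235.

[4] Deligkas, A., Mertzios, G. B. and Spirakis, P. G. (2016). The Complexity of Weighted Greedy Matching. arXiv:1602.05909.

[5] Dobson, G. (1980). Worst Case Analysis of Greedy Heuristics for Integer Programming with Non-negative Data. Technical Report SOL 80-25, Stanford University. Journal version: *Math. Oper. Res.*, **7** (1982), pp. 515–531. Theorem numbers refer to the report.

[6] Duh, R. and Fürer, M. (1997). Approximation of k-Set Cover by Semi-Local Optimization. *Proc. 29th STOC*, pp. 256–264.

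[7] Feige, U. (1998). A Threshold of ln n for Approximating Set Cover. *J. ACM*, **45**, pp. 634–652.

[8] Fürer, M. and Yu, H. (2011). Packing-Based Approximation Algorithm for the k-Set Cover Problem. arXiv:1109.3418.

[9] Goldschmidt, O., Hochbaum, D. S. and Yu, G. (1993). A Modified Greedy Heuristic for the Set Covering Problem with Improved Worst Case Bound. *Inform. Process. Lett.*, **48**, pp. 305–310.

[10] Hazan, E., Safra, S. and Schwartz, O. (2006). On the Complexity of Approximating k-Set Packing. *Comput. Complexity*, **15**, pp. 20–39.

[11] Hemaspaandra, E., Rothe, J. and Spakowski, H. (2006). Recognizing When Heuristics Can Approximate Minimum Vertex Covers Is Complete for Parallel Access to NP. *RAIRO Theor. Inform. Appl.*, **40**, pp. 75–91.

[12] Johnson, D. S. (1974). Approximation Algorithms for Combinatorial Problems. *J. Comput. System Sci.*, **9**, pp. 256–278.

[13] Krysta, P., Mari, M. and Zhi, N. (2020). Ultimate Greedy Approximation of Independent Sets in Subcubic Graphs. arXiv:2001.11997.

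[14] Lovász, L. (1975). On the Ratio of Optimal Integral and Fractional Covers. *Discrete Math.*, **13**, pp. 383–390.

[15] Raz, R. (1998). A Parallel Repetition Theorem. *SIAM J. Comput.*, **27**, pp. 763–803.

[16] Trevisan, L. (2001). Non-approximability Results for Optimization Problems on Bounded Degree Instances. *Proc. 33rd STOC*, pp. 453–461.

[17] Wolsey, L. A. (1982). An Analysis of the Greedy Algorithm for the Submodular Set Covering Problem. *Combinatorica*, **2**, pp. 385–393.
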